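# A tight $\sqrt2$ bound for packing directed Steiner trees with two terminals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fractional packings of directed Steiner trees that connect a root to two terminals. The worst ratio between the minimum cut and the largest packing is the integrality gap of the standard Steiner tree LP. It is also the largest advantage of network coding over routing for two receivers. The butterfly network shows that this ratio is at least $4/3$, and it is trivially at most $2$.

We prove that it is $\sqrt2$. More precisely, we identify a worst network for every choice of integer cut values, and we determine the common and private rates that can be routed in it. This network is the triangular grid underlying the Linear 3-Cut gap instance of Bérczi, Chandrasekaran, Király and Madan. We obtain two further sharp results for their problem: (1) the exact rounding factor for $1/k$-integral solutions of the distance LP, for every $k$, and (2) a binary code showing that the bound of $\sqrt2$ which their theorem gives for the coding gain in acyclic two-source triangle-cast networks cannot be improved.

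## 1 Introduction

A *network* is a digraph $D=(V,E)$ with rational capacities $c\in\mathbb Q_+^E$ and three distinct specified nodes: a root $\rho$ and terminals $t_1,t_2$. Parallel arcs are allowed. A *Steiner tree* is an inclusionwise minimal arc set containing a $\rho\to t_1$ path and a $\rho\to t_2$ path. It is therefore an arborescence whose leaves are terminals. A *packing* assigns non-negative weights to Steiner trees so that the trees using any arc $e$ have total weight at most $c_e$.

Let $\lambda_i$ be the minimum capacity of a $\rho\to t_i$ cut. No packing has weight above $\min\{\lambda_1,\lambda_2\}$, and we ask how far below this value the best packing can be. By duality, this is the same as asking for the integrality gap of the following relaxation of the minimum weight Steiner tree problem:

$$
\min\Big\{w^Tx:\ x\in\mathbb R_+^E,\ \ x(\delta^{in}(X))\ge1\ \text{ for all }X\subseteq V\setminus\{\rho\}\text{ that contain a terminal}\Big\}. \tag{Cut-LP}
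$$

Half of a maximum flow to $t_1$ and half of a maximum flow to $t_2$ fit in the network together, so the gap is at most $2$. The butterfly network has $\lambda_1=\lambda_2=2$ and maximum packing weight $3/2$, so the gap is at least $4/3$. We are not aware of better bounds stated in the literature.

### 1.1 Motivations

**Linear 3-Cut.** An instance of this problem is a node-weighted digraph with terminals $s,r,t$. Call a path *forbidden* if it goes from $s$ to $r$, from $r$ to $t$, or from $s$ to $t$. A solution is a set of non-terminal nodes meeting all forbidden paths. The Distance-LP minimizes $w^Tx$ over non-negative node lengths $x$ that vanish on the terminals and give every forbidden path length at least $1$.

Bérczi, Chandrasekaran, Király and Madan [3] proved that the integrality gap of this LP is $\sqrt2$. Their lower bound finds, inside every solution of a grid instance, paths that join the diagonal of a triangle to its other two sides. If the diagonal is regarded as a root, these paths form a Steiner tree with two terminals. Their instance thus contains a Steiner tree instance that is worse than the butterfly. Our starting question is whether some other network is worse still.

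**Packing arborescences.** The cut bound is attained when there is one terminal, by Menger's theorem, and when every non-root node is a terminal, by Edmonds' theorem [7]. With $N$ terminals, the integrality gap can be $\Omega(\sqrt N)$ [12], and it can be polynomial in the number of nodes [10]. These asymptotic results do not settle $N=2$, the first case in which the cut bound fails.

**Multicast network coding.** If nodes may combine the symbols they receive, then the root can send a common message to both terminals at rate $\min\{\lambda_1,\lambda_2\}$ [2]. Routing, where nodes only copy and forward, achieves the maximum packing weight. The ratio of the two rates is the *coding advantage*. Agarwal and Charikar [1] identified its worst case with the integrality gap, and Chekuri, Fragouli and Soljanin [5] studied it for several families of networks. For two receivers, the cut bounds describe the coding capacity even when private messages are added [8, 11]. We give the corresponding worst-case description for routing.

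**Triangle-cast.** A two-source triangle-cast network has distinct nodes $s_1,s_2,t_1,t_2$ and three unicast sessions: $s_1\to t_1$, $s_1\to t_2$ and $s_2\to t_2$. Chekuri, Kamath, Kannan and Viswanath [6] bounded the gain of coding in total rate by a flow-cut gap. In this case, that gap is the one for Linear 3-Cut, so the gain is at most $\sqrt2$ by [3]. A gap instance does not by itself show that a code attains this bound.

### 1.2 Results

Write $p^+=\max\{p,0\}$ and

$$
\Phi(p):=\int_0^{p^+}\lfloor z\rfloor\,\mathrm dz .
$$

Thus $\Phi(n)=\binom n2$ for integers $n\ge0$, and $\Phi$ is linear between consecutive integers. For a positive integer $k$, let

$$
\nu(k):=\max\{p:\ 2\Phi(p)\le\Phi(k)\}.
$$

**Theorem 1.1.** *If a network has integer capacities and $\lambda_1,\lambda_2\ge k$, then it has a packing of weight $\nu(k)$. For every $k\ge 1$, some acyclic network with unit capacities and $\lambda_1=\lambda_2=k$ has no larger packing. Moreover,*

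$$
\frac k{\sqrt2}<\nu(k)\le\frac{k-1}{\sqrt2}+1 .
$$

*Consequently, with two terminals, both the integrality gap of* Cut-LP *and the supremum of the coding advantage equal $\sqrt2$.*

The first values show that the ratio of the butterfly is the worst possible up to $k=4$, and is first exceeded at $k=5$.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\nu(k)$ | 1 | 3/2 | 9/4 | 3 | 11/3 | 35/8 |
| $k/\nu(k)$ | 1 | 4/3 | 4/3 | 4/3 | 15/11 | 48/35 |

The authors of [3] draw attention to the irrationality of their integrality gap. Theorem 1.1 shows that this also occurs for a problem that can be solved exactly by shortest path computations.

Theorem 1.1 is a special case of a result that allows private messages. Call $R=(R_0,R_1,R_2)\in\mathbb R_+^3$ *routable* if the capacities can simultaneously accommodate Steiner trees of total weight $R_0$ and, for $i=1,2$, further $\rho\to t_i$ paths of total weight $R_i$. Let $\lambda$ be the minimum capacity of a cut separating $\rho$ from both terminals. Every routable $R$ satisfies

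$$
R_0+R_1\le\lambda_1,\qquad R_0+R_2\le\lambda_2,\qquad R_0+R_1+R_2\le\lambda . \tag{1}
$$

These are the inequalities that describe the coding capacity [8, 11]. We define the *parameters* of the network as

$$
h:=\lambda_1+\lambda_2-\lambda,\qquad e_1:=\lambda_1-h,\qquad e_2:=\lambda_2-h .
$$

They are non-negative, since $\max\{\lambda_1,\lambda_2\}\le\lambda\le\lambda_1+\lambda_2$.

**Theorem 1.2.** *In a network with integer capacities, $R\in\mathbb R_+^3$ is routable whenever it satisfies* (1) *and*

$$
\Phi(R_0+R_1-e_1)+\Phi(R_0+R_2-e_2)\le\Phi(h). \tag{2}
$$

*For all non-negative integers $h,e_1,e_2$, there is an acyclic network with unit capacities and these parameters in which no other $R$ is routable.*

Without integrality, the triangular numbers in (2) become squares.

**Corollary 1.1.** *Fix rational $h,e_1,e_2\ge0$. A vector $R\in\mathbb R_+^3$ is routable in every network with these parameters if and only if it satisfies* (1) *and*

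$$
\big((R_0+R_1-e_1)^+\big)^2+\big((R_0+R_2-e_2)^+\big)^2\le h^2 . \tag{3}
$$

In the coordinates $(R_0+R_i-e_i)^+$, the first two inequalities of (1) describe a square of side $h$. Giving up coding replaces this square, in the worst case, by a quarter disk.

**Packing.** We prove the first part of Theorem 1.2 in its dual form. The main observation is that a cheapest flow to one terminal must stay away from the other terminal, at a distance determined by the marginal cost of the flow. This gives a family of inequalities between the two minimum cost flow functions, which we combine by an extremal choice.

**Extremal networks.** Our worst network is an orientation of the triangular part of the grid in [3]. The limiting lower bound of $\sqrt2$ for Steiner trees can be extracted from the proof of Lemma 3.2 there, although it is not stated. We replace the weight calculation of that proof by a count that is exact for every size and every $R$. Networks whose path systems meet quadratically often also appear in work on encoding complexity [9].

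We then return to Linear 3-Cut. The next theorem determines how much the factor $\sqrt2$ of [3] can be improved for LP solutions with a given denominator.

**Theorem 1.3.** *Let $k\ge1$ be an integer. If $x$ is feasible for the Distance-LP of a Linear 3-Cut instance and $kx$ is integral, then the instance has a solution of weight at most $\frac{k}{\nu(k)}\,w^Tx$. For every $k$, this factor is best possible.*

In contrast, the consequence of [3] for network coding cannot be improved at all.

**Theorem 1.4.** *Over acyclic two-source triangle-cast networks, the supremum of the ratio between the total rate of a zero-error network code and the maximum total rate of fractional routing is $\sqrt2$. It is approached by binary linear codes.*

**Organization.** Section 2 proves that (1) and (2) imply routability. Section 3 constructs the extremal networks and completes the proofs of Theorems 1.1 and 1.2 and Corollary 1.1. Section 4 proves Theorems 1.3 and 1.4.

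## 2 A packing theorem for two terminals

In this section capacities are integral. After replacing each arc $e$ by $c_e$ parallel arcs, we may assume that all capacities are $1$. We will use the following form of Menger's theorem.

**Claim 2.1.** *Let $i,j$ be non-negative integers with $i\le\lambda_1$, $j\le\lambda_2$ and $i+j\le\lambda$. Then there are $i+j$ arc-disjoint paths from $\rho$, of which $i$ end at $t_1$ and $j$ end at $t_2$.*

*Proof.* Add a sink, with $i$ arcs entering it from $t_1$ and $j$ arcs entering it from $t_2$. A cut between $\rho$ and the sink has size at least $i+j$, $\lambda_1+j$, $i+\lambda_2$ or $\lambda$, depending on which terminals lie on the side of the sink. Each of these is at least $i+j$. □

If $h=0$, then Claim 2.1 applies with $i=\lambda_1$ and $j=\lambda_2$. The union of a $\rho\to t_1$ path and a $\rho\to t_2$ path contains a Steiner tree, so every $R$ satisfying (1) is routable. We assume from now on that $h\ge1$. In particular, both terminals are reachable from $\rho$.

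Let $T$ be the minimum number of arcs in a Steiner tree, and let $d_i$ be the minimum number of arcs in a $\rho\to t_i$ path. Then

$$
\max\{d_1,d_2\}\le T\le d_1+d_2 . \tag{4}
$$

Our aim is a lower bound on $|E|$ in terms of $T$, $d_1$ and $d_2$. Duality will turn it into a packing.

For an integer $0\le j\le\lambda_i$, let $M_i(j)$ be the minimum total number of arcs in $j$ arc-disjoint $\rho\to t_i$ paths. For $j\ge1$, put $m_i(j):=M_i(j)-M_i(j-1)$. Removing a path $P$ from a family attaining $M_i(j)$ leaves at least $M_i(j-1)$ arcs. Hence

$$
d_i\le|P|\le m_i(j)\quad\text{for every path $P$ in a family attaining }M_i(j). \tag{5}
$$

We extend $M_i$ to the interval $[0,\lambda_i]$ by linear interpolation. Then $M_i(z)\ge zd_i$ on this interval.

**Lemma 2.1.** *Let $x\ge0$ and $y\ge1$ be integers with $x+y=h$. Then*

$$
|E|\ \ge\ M_1(\lambda_1-y)+M_2(\lambda_2-x)+y\,\big(T-m_2(\lambda_2-x)\big)^+ .
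$$

*The same statement holds with the roles of the two terminals exchanged.*

*Proof.* Put $i:=\lambda_1-y$ and $j:=\lambda_2-x$. Then $i\ge0$, $j\ge1$ and $i+j=\lambda$. Let $\xi:=(T-m_2(j))^+$. By (4) and (5), we have $\xi\le T-d_2\le d_1$.

By Claim 2.1, there is a family $\mathcal P$ of $\lambda$ arc-disjoint paths from $\rho$, of which $\lambda_1$ end at $t_1$ and the others end at $t_2$. For each path of $\mathcal P$ ending at $t_1$, call the subpath formed by its last $\xi$ arcs its *suffix*. If $\xi=0$, the suffix is the single node $t_1$. Let $D'$ be obtained from $D$ by deleting the arcs of all $\lambda_1$ suffixes.

We first show that $D'$ contains $j$ arc-disjoint $\rho\to t_2$ paths. Take a family attaining $M_2(j)$, and suppose that one of its paths $Q$ uses an arc $uv$ of a suffix. Then $\xi\ge1$. The union of $Q$ and the part of the suffix from $v$ to $t_1$ connects $\rho$ to both terminals. By (5), it has at most $m_2(j)+\xi-1=T-1$ arcs, a contradiction. So the whole family lies in $D'$.

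Now add to $D'$ a new node $t_1'$ and, for each suffix, one arc from the first node of that suffix to $t_1'$. The resulting digraph has $j$ arc-disjoint $\rho\to t_2$ paths. By the choice of $\mathcal P$, it also has $\lambda$ arc-disjoint paths from $\rho$ to $\{t_1',t_2\}$, of which $\lambda_1$ end at $t_1'$. We may therefore apply Claim 2.1 to this digraph, with terminals $t_1'$ and $t_2$. We obtain $i+j$ arc-disjoint paths, of which $i$ end at $t_1'$ and $j$ end at $t_2$. The latter lie in $D'$, since no arc leaves $t_1'$.

In each path to $t_1'$, replace the last arc by the corresponding suffix. This gives $i$ arc-disjoint $\rho\to t_1$ walks in $D$, which together contain at least $M_1(i)$ distinct arcs. The $j$ paths to $t_2$ contain at least $M_2(j)$ arcs. The $\lambda_1-i=y$ unused suffixes contain $y\xi$ arcs. These three arc sets are disjoint, which proves the lemma. □

The next lemma combines these inequalities. It uses the identity

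$$
\Phi(x+y)=\Phi(x)+\Phi(y)+xy\qquad\text{for integers }x,y\ge0. \tag{6}
$$

**Lemma 2.2.** *Let $p_1,p_2\in[1,h]$ satisfy $\Phi(p_1)+\Phi(p_2)=\Phi(h)$. Then*

$$
|E|\ \ge\ (p_1+p_2-h)\,T+(\lambda_1-p_2)\,d_1+(\lambda_2-p_1)\,d_2 .
$$

*Proof.* If $h=1$, then $p_1=p_2=1$. Lemma 2.1 with $x=0$ and $y=1$ gives $|E|\ge M_1(\lambda_1-1)+M_2(\lambda_2-1)+T$, which suffices. Assume that $h\ge2$, and let

$$
J:=\{(x,y)\in\mathbb Z^2:\ x+y=h,\ \ 1\le x\le p_1,\ \ 1\le y\le p_2\}.
$$

We check that $J$ is non-empty. Put $a=\lfloor p_1\rfloor$ and $b=\lfloor p_2\rfloor$. The function $\Phi$ is strictly increasing on $[1,\infty)$, so $a+b\le h-1$ would imply

$$
\Phi(p_1)+\Phi(p_2)<\binom{a+1}2+\binom{b+1}2\le\binom{a+b+1}2\le\Phi(h).
$$

Hence $2\le h\le a+b$, and $J\neq\emptyset$.

Define

$$
\gamma:=\max_{(x,y)\in J}\ \frac{|E|-M_1(\lambda_1-y)-M_2(\lambda_2-x)}{xy}.
$$

The two versions of Lemma 2.1 give

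$$
m_1(\lambda_1-y)\ge T-\gamma y\quad\text{and}\quad m_2(\lambda_2-x)\ge T-\gamma x\qquad\text{for all }(x,y)\in J. \tag{7}
$$

Fix a pair $(x,y)\in J$ attaining the maximum. For every real $z$ with $y\le z<p_2$, the pair $(h-\lfloor z\rfloor,\lfloor z\rfloor)$ belongs to $J$. Therefore, by (7),

$$
\begin{aligned}
M_1(\lambda_1-y)&=M_1(\lambda_1-p_2)+\int_y^{p_2}m_1(\lambda_1-\lfloor z\rfloor)\,\mathrm dz\\
&\ge(\lambda_1-p_2)d_1+(p_2-y)T-\gamma\big(\Phi(p_2)-\Phi(y)\big).
\end{aligned}
$$

In the same way,

$$
M_2(\lambda_2-x)\ge(\lambda_2-p_1)d_2+(p_1-x)T-\gamma\big(\Phi(p_1)-\Phi(x)\big).
$$

By the choice of $(x,y)$, we have $|E|=M_1(\lambda_1-y)+M_2(\lambda_2-x)+\gamma xy$. Substituting the two bounds gives

$$
\begin{aligned}
|E|\ge{}&(p_1+p_2-h)T+(\lambda_1-p_2)d_1+(\lambda_2-p_1)d_2\\
&+\gamma\big(xy+\Phi(x)+\Phi(y)-\Phi(p_1)-\Phi(p_2)\big).
\end{aligned}
$$

The last term is zero by (6) and the assumption on $p_1,p_2$. □

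**Lemma 2.3.** *If $R\in\mathbb R_+^3$ satisfies* (1) *and* (2), *then $|E|\ge R_0T+R_1d_1+R_2d_2$.*

*Proof.* Start with $p_i:=\max\{1,\,R_0+R_i-e_i\}$. By (1), we have $p_i\le h$. Since $\Phi$ vanishes on $(-\infty,1]$, condition (2) gives $\Phi(p_1)+\Phi(p_2)\le\Phi(h)$. Increase $p_1$ within $[1,h]$ until equality holds, and put

$$
R^*:=(p_1+p_2-h,\ \lambda_1-p_2,\ \lambda_2-p_1).
$$

Then $R_0^*+R_1^*+R_2^*=\lambda\ge R_0+R_1+R_2$, and $R_0^*+R_i^*=e_i+p_i\ge R_0+R_i$ for $i=1,2$. Every vector in $\mathbb R^3$ satisfies the identity

$$
R_0T+R_1d_1+R_2d_2=(R_0+R_1+R_2)(d_1+d_2-T)+(R_0+R_1)(T-d_2)+(R_0+R_2)(T-d_1).
$$

By (4), the three factors involving $T$ on the right are non-negative. So the left side does not decrease when $R$ is replaced by $R^*$. For $R^*$, it is at most $|E|$ by Lemma 2.2. □

**Theorem 2.1.** *In a network with integer capacities, every $R\in\mathbb R_+^3$ satisfying* (1) *and* (2) *is routable.*

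*Proof.* As above, assume that all capacities are $1$ and that $h\ge1$. Let $K_0,K_1,K_2\subseteq\mathbb R^E$ be the convex hulls of the incidence vectors of the Steiner trees, the $\rho\to t_1$ paths and the $\rho\to t_2$ paths, respectively. The vector $R$ is routable exactly when the all-ones vector lies in the polyhedron $R_0K_0+R_1K_1+R_2K_2+\mathbb R_+^E$.

If it does not, then a separating hyperplane gives $\ell\in\mathbb R_+^E$ with

$$
\sum_{e\in E}\ell_e<\sum_{i=0}^2R_i\,\min_{z\in K_i}\ell^Tz .
$$

Both sides are continuous and homogeneous in $\ell$. After a perturbation and a scaling, we may assume that all $\ell_e$ are positive integers. Replace each arc $e$ by a path of $\ell_e$ arcs. This does not change $\lambda_1$, $\lambda_2$ or $\lambda$, and the new network contradicts Lemma 2.3. □

## 3 Integrality Gap

### 3.1 The Staircase Network

For an integer $h\ge0$, let

$$
\Delta_h:=\{(a,b)\in\mathbb Z^2:\ a,b\ge0,\ a+b\le h-1\}.
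$$

We call its elements *cells*. The cell $(a,b)$ lies in column $a$ and row $b$. The $h$ cells with $a+b=h-1$ are *diagonal*, and the other $\binom h2$ cells are *inner*.

The *staircase network* $S(h,e_1,e_2)$ consists of the cells, the nodes $\rho,t_1,t_2$, and the following arcs:

- an arc from $\rho$ to each diagonal cell;
- *horizontal* arcs $(a,b)\to(a-1,b)$ for $a\ge1$, and *vertical* arcs $(a,b)\to(a,b-1)$ for $b\ge1$;
- an arc from each cell of column $0$ to $t_1$, and from each cell of row $0$ to $t_2$;
- $e_i$ parallel *direct* arcs from $\rho$ to $t_i$, for $i=1,2$.

Finally, each cell is split into an entry node and an exit node, joined by a single *cell arc*. All capacities are $1$. We write $S_h$ for $S(h,0,0)$. Up to subdivision of arcs, $S_2$ is the butterfly.

The staircase network is acyclic. Its rows give $h$ arc-disjoint paths to $t_1$, and its columns give $h$ arc-disjoint paths to $t_2$. Taking into account the direct arcs and the degrees of $\rho,t_1,t_2$, we get $\lambda_i=h+e_i$ and $\lambda=h+e_1+e_2$. Thus its parameters are $h,e_1,e_2$.

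### 3.2 Proof of Tightness

**Lemma 3.1.** *Every routable vector $R$ of $S(h,e_1,e_2)$ satisfies* (2). *This remains true if only the capacities of the cell arcs and the direct arcs are enforced.*

*Proof.* Fix weighted trees and paths that route $R$, and call them *members*. The *load* of an arc is the total weight of the members using it.

For $0\le a\le h-1$, let $z_a$ be the total weight of the members that contain a $\rho\to t_1$ path whose first cell is $(a,h-1-a)$. The cell arcs give $z_a\le1$, and the direct arcs give $\sum_az_a\ge R_0+R_1-e_1$. A member counted in $z_a$ uses at least $a$ horizontal arcs. So the total load of the horizontal arcs is at least

$$
\sum_a a\,z_a\ \ge\ \Phi(R_0+R_1-e_1).
$$

The inequality holds because the sum is smallest when $z_0,z_1,\dots$ are filled in this order. By symmetry, the total load of the vertical arcs is at least $\Phi(R_0+R_2-e_2)$.

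Every horizontal or vertical arc enters an inner cell. A member is an arborescence whose leaves are terminals. It therefore enters each cell at most once, and if it does, it uses the cell arc. Hence the horizontal and vertical arcs have total load at most the number of inner cells, which is $\Phi(h)$. □

Theorem 2.1 and Lemma 3.1 together prove Theorem 1.2.

*Proof of Theorem 1.1.* Suppose that the capacities are integral and $\lambda_1,\lambda_2\ge k$. Add a new root, joined to $\rho$ by an arc of capacity $k$. The new network has parameters $h=k$ and $e_1=e_2=0$. Since $\nu(k)\le k$, Theorem 2.1 shows that $(\nu(k),0,0)$ is routable. This gives the required packing. By Lemma 3.1, the network $S_k$ has no larger one.

The bounds on $\nu(k)$ are immediate for $k=1$, so let $k\ge2$. If $p\ge0$ has fractional part $f$, then $2\Phi(p)=p(p-1)+f(1-f)$. Consequently,

$$
2\Phi\Big(\frac k{\sqrt2}\Big)\le\frac{k^2}2-\frac k{\sqrt2}+\frac14<\frac{k(k-1)}2 ,
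$$

and so $\nu(k)>k/\sqrt2$. The same formula gives $\nu(k)(\nu(k)-1)\le k(k-1)/2$. Dividing by $\nu(k)$ yields $\nu(k)-1\le(k-1)/\sqrt2$.

Let $x$ be a rational optimal solution of Cut-LP, and choose $k$ so that $kx$ is integral. With capacities $kx$, there is a packing of weight $\nu(k)$. The cheapest tree in it has weight at most $\frac{k}{\nu(k)}w^Tx\le\sqrt2\,w^Tx$.

Conversely, LP duality gives arc weights on $S_k$ of total $\nu(k)$ under which every Steiner tree has weight at least $1$. The constant vector $1/k$ is feasible for Cut-LP, so the gap is at least $k/\nu(k)$. This tends to $\sqrt2$.

The statement on the coding advantage follows from the packing bounds by scaling the capacities to integers. □

*Proof of Corollary 1.1.* Put $p_i:=(R_0+R_i-e_i)^+$. Suppose that (1) and (3) hold, and let $0<\varepsilon<1$. Let $N$ be a sufficiently large integer for which $Nc$ is integral. Since $\Phi(p)\le p^2/2$, we have

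$$
\Phi\big(N(1-\varepsilon)p_1\big)+\Phi\big(N(1-\varepsilon)p_2\big)\le\frac{(1-\varepsilon)^2N^2h^2}2\le\Phi(Nh).
$$

Also $(1-\varepsilon)(R_0+R_i)-e_i\le(1-\varepsilon)p_i$. By Theorem 2.1, the vector $N(1-\varepsilon)R$ is routable with capacities $Nc$, so $(1-\varepsilon)R$ is routable with capacities $c$. The routable vectors form a polytope, and hence $R$ is routable.

Conversely, suppose that $R$ is routable in every network with the given parameters. Then (1) holds. For a common denominator $N$ of the parameters, consider $S(Nh,Ne_1,Ne_2)$ with all capacities equal to $1/N$. Lemma 3.1 gives $\Phi(Np_1)+\Phi(Np_2)\le\Phi(Nh)$. Dividing by $N^2$ and letting $N$ grow gives (3). □

## 4 Linear 3-Cut and Triangle-Cast

### 4.1 Solutions with a Given Denominator

We define a Linear 3-Cut instance $G_k$ on the node set $\Delta_k\cup\{s,r,t\}$. It has an arc $(a,b)\to(a',b')$ whenever $a'\le a+1$ and $b'\ge b-1$, including loops. It also has the arcs

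$$
s\to(0,k-1),\qquad (k-1,0)\to t,\qquad r\to(0,b),\qquad (a,0)\to r\qquad(0\le a,b\le k-1).
$$

This is a directed variant of the grid in [3]. Every forbidden path contains at least $k$ cells, so giving each cell length $1/k$ is feasible for the Distance-LP.

**Lemma 4.1.** *A set $U\subseteq\Delta_k$ is a solution of $G_k$ if and only if it contains all cells of some Steiner tree of $S_k$.*

*Proof.* Call a sequence of cells a *descent* if it starts on the diagonal, follows horizontal and vertical arcs of $S_k$, and ends in row $0$. Call a walk through cells of $G_k$ a *crossing* if it starts in column $0$ and ends at $(k-1,0)$. The set $U$ meets all $r\to t$ and $s\to t$ paths exactly when it meets all crossings.

We will show that $U$ meets all crossings if and only if it contains a descent. Descents are the cell sequences of the $\rho\to t_2$ paths of $S_k$. The digraph $G_k$ is preserved by simultaneously reversing all arcs, exchanging the two coordinates, and exchanging $s$ with $t$. This symmetry shows that $U$ meets all $s\to r$ and $s\to t$ paths if and only if it contains the cells of a $\rho\to t_1$ path. The lemma follows from these two statements.

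Suppose first that $U$ contains a descent $\Pi$ that starts in row $b^*$. For $0\le b\le b^*$, let $z(b)$ be the largest $a$ with $(a,b)\in\Pi$. The function $z$ is non-decreasing, and for $0\le b\le b^*$,

$$
(a,b)\in\Pi\quad\text{whenever}\quad z\big((b-1)^+\big)\le a\le z(b). \tag{8}
$$

Say that a cell $(a,b)$ is *beyond* $\Pi$ if $b\le b^*$ and $a>z(b)$. No cell of column $0$ or of row $b^*$ is beyond $\Pi$, while $(k-1,0)$ is either on $\Pi$ or beyond it. Consider an arc $(a,b)\to(a',b')$ whose head is beyond $\Pi$ and whose tail is not. Then $b\le b'+1\le b^*$, so $a\le z(b)$. Moreover, $a\ge a'-1\ge z(b')\ge z((b-1)^+)$. By (8), the tail lies on $\Pi$. Thus $\Pi$ meets every crossing.

Suppose now that $U$ meets all crossings. Call a cell *reached* if some walk through cells of $\Delta_k\setminus U$ leads to it from column $0$. Let $Z$ consist of column $0$ and all cells that are out-neighbours of reached cells. Every cell of $Z\setminus U$ is reached. Also, if $(a,b)\in Z$, then $Z$ contains every cell $(a',b')$ with $a'\le a$ and $b'\ge b$.

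If $(k-1,0)\in Z$, then this cell lies in $U$ and forms a descent by itself. Otherwise, call $(a,b)\in Z$ a *boundary cell* if $(a+1,b)$ or $(a+1,b-1)$ is a cell outside $Z$. Boundary cells are not reached, so they lie in $U$. The rightmost cell of $Z$ in row $0$ is a boundary cell. For an inner boundary cell $(a,b)$, there are two cases.

1. If $(a+1,b)\notin Z$, then $(a,b+1)$ is a boundary cell.
2. If $(a+1,b)\in Z$, then $(a+1,b-1)$ is a cell outside $Z$. Hence so is $(a+2,b-1)$, and $(a+1,b)$ is a boundary cell.

We can therefore move upwards and rightwards through boundary cells from row $0$ to the diagonal. Reversing this sequence gives a descent in $U$. □

*Proof of Theorem 1.3.* We begin with the lower bound. By Lemma 3.1 and LP duality, there are non-negative weights on the cells of $S_k$, of total at most $\nu(k)$, under which every Steiner tree has weight at least $1$. Use them as node weights in $G_k$. By Lemma 4.1, every solution has weight at least $1$. The vector with value $1/k$ on every cell has cost at most $\nu(k)/k$.

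For the upper bound, we map an arbitrary instance to $G_k$, using the distance coordinates introduced in [3]. Add the arcs $r\to s$ and $t\to r$, which changes neither the solutions nor the feasibility of $x$. Replace each node $v$ with $x_v=m/k$ and $m\ge2$ by a directed path of $m$ nodes, each of length $1/k$ and weight $w_v$. This preserves feasibility and the value $w^Tx$. A solution of the new instance gives a solution of the old one of no larger weight.

Call the nodes of length $1/k$ *active*. Set lengths to zero one at a time for as long as feasibility allows. Afterwards, every active node lies on a forbidden path with exactly $k$ active nodes.

For an active node $v$, let $a(v)$ be the minimum number of active nodes other than $v$ on an $r\to v$ path. Define $b(v)$ in the same way for $v\to r$ paths. The added arcs extend every forbidden path to a closed walk through $r$, so $a(v)+b(v)\le k-1$. Thus $\pi(v):=(a(v),b(v))$ is a cell. The active nodes along any forbidden path have the following properties.

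- If $v$ is the next active node after $u$, then $a(v)\le a(u)+1$ and $b(u)\le b(v)+1$. So $\pi(u)\to\pi(v)$ is an arc of $G_k$.
- The first active node has $a=0$. If the path starts at $s$, then this node also has $b=k-1$, because the distance from $s$ to $r$ is at least $1$.
- The last active node has $b=0$. If the path ends at $t$, then this node also has $a=k-1$, because the distance from $r$ to $t$ is at least $1$.

Hence $\pi$ maps each forbidden path to a walk in $G_k$ between the same terminals. It follows that $\pi^{-1}(U)$ is a solution whenever $U$ is a solution of $G_k$.

Take a packing of weight $\nu(k)$ in $S_k$, choose a tree with probability proportional to its weight, and let $U$ be its set of cells. By Lemma 4.1, the set $\pi^{-1}(U)$ is a solution. It contains each active node with probability at most $1/\nu(k)$. Its expected weight is therefore at most $\frac k{\nu(k)}w^Tx$. □

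### 4.2 A Network Code Attaining the Gap

Consider an acyclic two-source triangle-cast network. In a *zero-error code* of block length $n$, each arc $e$ carries one of at most $2^{nc_e}$ symbols. This symbol is a function of the symbols entering the tail of $e$ and of any messages originating there. Each sink must recover its messages, for every choice of the three messages. The *total rate* is $\frac1n\log_2$ of the number of message triples. The routing rate is the maximum total value of a multicommodity flow for the three sessions.

Blasiak [4] showed that a network code can match the minimum cut in a known gap instance for directed multicut. We follow the same idea for a version of the instance of [3].

*Proof of Theorem 1.4.* The upper bound follows from [6] and [3], and we recall the argument. Let $F$ be an arc set that disconnects all three sessions. Neither source reaches $t_2$ after $F$ is deleted, so the symbols on $F$ determine both messages for $t_2$. The inputs of $t_1$ are determined by the symbols on $F$ and the message of $s_2$. Hence the symbols on $F$ determine all three messages, and the total rate is at most $c(F)$. By Theorem 2.1 of [3] and the reduction in footnote 4 there, some such $F$ has capacity at most $\sqrt2$ times the minimum fractional multicut. By LP duality, the latter equals the routing rate.

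For the lower bound, let $k\ge2$ and $q:=\lfloor k/\sqrt2\rfloor$, so that $q\le k-1$. We build a network on $\Delta_k\cup\{s_1,s_2,t_1,t_2\}$. Each cell $(a,b)$ has arcs to those of $(a+1,b)$, $(a,b-1)$ and $(a+1,b-1)$ that are cells. We add the arcs

$$
s_1\to(0,k-1),\qquad (k-1,0)\to t_2,\qquad s_2\to(0,b),\qquad (a,0)\to t_1\qquad(0\le a,b\le k-1).
$$

All these arcs have capacity $2k$. The network is acyclic, since $a-b$ increases along every arc between cells. Split each cell as in Section 3.1. The cell arc has capacity $1$ for an inner cell, and capacity $(q+1-a)^++(q+1-b)^+$ for a diagonal cell $(a,b)$.

Every $s_1\to t_1$ path visits all rows, and every path from a source to $t_2$ visits all columns. So each unit of flow uses at least $k$ cell arcs, and the routing rate is at most

$$
\frac1k\left(\binom k2+(q+1)(q+2)\right)=k+O(1). \tag{9}
$$

We now describe a code of total rate $2q$. The source $s_1$ sends bits $A_1,\dots,A_q$ to $t_1$, and the source $s_2$ sends bits $B_1,\dots,B_q$ to $t_2$. The third session is idle. Put $A_i=B_i=0$ for $i=0$ and for $i>q$, and add bits modulo $2$. The cell arcs carry the following data, which each cell forwards to all its out-neighbours:

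- an inner cell $(a,b)$ carries $A_a+B_b$;
- a diagonal cell $(a,b)$ carries the bits $A_i$ with $a\le i\le q$ and the bits $B_j$ with $b\le j\le q$.

This respects the capacities. In both cases, the data of $(a,b)$ determine $A_a+B_b$. It remains to check that each cell can compute its data.

The cells of column $0$ receive their data directly from the sources. An inner cell $(a,b)$ with $a\ge1$ has the three in-neighbours $(a-1,b)$, $(a,b+1)$ and $(a-1,b+1)$. It computes

$$
(A_{a-1}+B_b)+(A_a+B_{b+1})+(A_{a-1}+B_{b+1})=A_a+B_b .
$$

A diagonal cell $(a,b)$ with $a\ge1$ learns from $(a-1,b+1)$ all $A_i$ with $i\ge a-1$ and all $B_j$ with $j\ge b+1$. It receives $A_{a-1}+B_b$ from $(a-1,b)$, so it can also compute $B_b$.

Finally, $t_1$ obtains $A_a+B_0=A_a$ from each cell $(a,0)$, and $t_2$ obtains all the bits $B_j$ from the diagonal cell $(k-1,0)$. The total rate is $2q=\sqrt2\,k-O(1)$. By (9) and the upper bound, its ratio to the routing rate tends to $\sqrt2$. □
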